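# Learning Automata from Examples with Arbitrarily Little Random Help per State

Claude

*Autonomous unpublished manuscript*

**Abstract**

Under standard cryptographic assumptions, finite automata cannot be learned from random examples in polynomial time. We show that this changes when a Teacher attaches independent random labels to the states and each example displays the labels along its run, even if a label carries an arbitrarily small fraction of a bit. For every fixed input alphabet, every fixed accuracy and every $\eta>0$, labels of entropy at most $\eta$ make all automata learnable in polynomial time. The transitions and the distribution of the words are arbitrary, provided that they are chosen independently of the labels. The degree of the polynomial depends on the alphabet, the accuracy and $\eta$.

We also show that labels of sufficiently large constant entropy bring the number of examples down to $n^{1+\beta}$, for $n$ states and any fixed $\beta>0$, times a factor quasi-polynomial in the inverse error. In both results a few states receive long labels: the entropy is bounded, but the label alphabet is not.

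**Keywords:** Passive Learning of Automata, Random Labeling of States, PAC Learning, Loop Erasure

## 1. Introduction

Angluin (1987) proved that a Learner can identify a deterministic finite automaton in polynomial time from membership queries and counterexamples. Random examples alone are much weaker. Kearns and Valiant (1994) showed that learning automata from them, even with a fixed error below one half, would break standard cryptographic systems. Daniely and Vardi (2021) obtained conditional hardness for the uniform distribution as well.

A Teacher can help by attaching labels to the states. Angluin et al. (2009) studied both carefully chosen and random labels, which the Learner reads through *label queries*. Dediu, Matos and Moraga (2016) showed that a non-injective labeling can remove the need for counterexamples. They asked how much a Teacher can help without making the task trivial, and how far the labeling can be reduced. We study these questions for a Learner who cannot ask any queries. It receives random words, each with its classification and the labels along its run. An injective labeling makes this problem trivial, at a cost of $\log_2 n$ bits for each of the $n$ states.

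The closest earlier result is due to Freund et al. (1997). They learn automata with arbitrary transitions and one random bit per state, but need fresh randomness in every input letter. Angluin and Chen (2015) and Cheng (2026) learn automata with random transitions from uniformly random words. Charikar, Kleinberg and Pabbaraju (2026) use succinct traces for identification in the limit, which does not address running time.

In this paper both the transitions and the distribution are arbitrary, as long as they do not depend on the labels. For a fixed alphabet and a fixed accuracy, we prove that **any positive number of bits per state, measured by entropy, suffices for polynomial-time learning** (Theorem 3). The Teacher does not inspect the transitions or the distribution, and does not enlarge the automaton. With a larger constant entropy, the exponent of $n$ in the sample size is close to one and independent of the accuracy (Theorem 6).

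The difficulty lies in the loops of a run. With $\eta$ bits per state, the Teacher can give a full name to about one state in $(\log n)/\eta$. After the last named state, a run then visits $O(\log n)$ distinct states. However, it may wander among them for an arbitrarily long time, and there are $n^{\Theta(\log\log n)}$ automata on that many states. We show that sparse marks at many scales let the Learner compress a run through $v$ distinct states into $O(v)$ bits on average, however long the run is. The compression makes occasional errors, which names of decreasing length correct.

We use chronological loop erasure (Lawler (1980)), random levels of geometrically decreasing density as in skip lists (Pugh (1990)), and greedy decision lists (Rivest (1987)). The main new step is Lemma 4: erasing loops only at random marks nearly conserves the expected total number of states in the surviving pieces, so it can be repeated at every scale.

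## 2. Preliminaries

Let $\Sigma$ be a fixed alphabet with $k\ge2$ letters. An *acceptor* is a tuple $M=(Q,\Sigma,\tau,\lambda,q_0)$ with a total transition function $\tau$ and an output function $\lambda:Q\to\{0,1\}$. The Teacher and the Learner know a bound $n\ge2$ on $|Q|$. Logarithms are in base two.

A word $w$ of length $T$ has a *run* $q_0,q_1,\dots,q_T$. For an interval of times $I=[t,t']$, the *word of $I$* consists of the letters read between $t$ and $t'$. The *volume* $\operatorname{vol}(I)$ is the number of distinct states among $q_t,\dots,q_{t'}$. The *recency list* of a run lists its distinct states by their last visits, most recent first.

A *label law* is a probability distribution $\mu$ on a finite set. The Teacher draws the labels $\ell(q)$ independently from $\mu$, once and for all. The *trace* of $w$ is $\ell(q_0),\dots,\ell(q_T)$. An *example* consists of $w$, its trace, and the single output $\lambda(q_T)$.

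**Definition 1** *A Learner* learns with law $\mu$ and accuracy $\varepsilon$ *if the following holds for every acceptor with at most $n$ states and every distribution $D$ on $\Sigma^*$, both fixed before the labels are drawn. From examples whose words are drawn independently from $D$, the Learner outputs a hypothesis that predicts $\lambda(q_T)$ from $w$ and its trace. With probability at least $1-\varepsilon$ over the labels and the sample, the hypothesis has error at most $\varepsilon$ under $D$.*

We always take $0<\varepsilon\le1/2$. Note that the trace is also available when a new word is classified.

Our labels consist of independent *tracks*. A track with parameters $(p,b)$ is empty with probability $1-p$, and otherwise holds $b$ uniform bits. Its entropy is at most

$$p\,\bigl(b+\log(1/p)+2\bigr).\tag{1}$$

A label is *blank* if all its tracks are empty.

Both of our Learners use a finite set $\mathcal F$ of *features*. A word and its trace determine which features are *active*. A *rule* is a feature together with a predicted output.

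**Lemma 2** *Let $\alpha=\varepsilon^3/256$. Suppose that each labeled acceptor has a set $\mathcal V$ of at most $N$ rules such that, for every fixed acceptor and word $w$, over the choice of labels:*

1. *the probability that no rule of $\mathcal V$ is active on $w$ is at most $\alpha$;*
2. *the expected number of rules of $\mathcal V$ that are active and wrong on $w$ is at most $\alpha$.*

*Then a Learner achieves accuracy $\varepsilon$ from $S=O(N\varepsilon^{-3}\log(2|\mathcal F|/\varepsilon))$ examples. Its running time is polynomial in $S$ and in the time needed to list the active features of an example.*

**Proof** The Learner repeatedly looks for a rule that is active on at least $\varepsilon S/(8N)$ of the remaining examples and wrong on at most a fraction $\varepsilon/8$ of those. It appends the rule to a list and removes those examples. The hypothesis follows the first active rule of the list, and predicts $0$ if there is none. The list has at most $8N/\varepsilon$ rules.

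By Markov's inequality, two bounds hold together with probability at least $1-\varepsilon/2$. At most $\varepsilon^2S/64$ examples activate no rule of $\mathcal V$, and the rules of $\mathcal V$ have at most $\varepsilon^2S/64$ wrong activations in the whole sample. When the Learner stops, each rule of $\mathcal V$ fails one of its two tests. Hence the number of remaining examples is at most

$$\frac{\varepsilon^2S}{64}+N\cdot\frac{\varepsilon S}{8N}+\frac8\varepsilon\cdot\frac{\varepsilon^2S}{64}.$$

The removed examples contribute at most $\varepsilon S/8$ errors, so the error on the sample is below $\varepsilon/2$.

Given the labels, the examples are independent. By Hoeffding's inequality, the probability that some list of this length has true error more than $\varepsilon/2$ above its sample error is at most $(2|\mathcal F|+1)^{8N/\varepsilon}e^{-\varepsilon^2S/2}$. This is at most $\varepsilon/2$ for the stated $S$. ■

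The set $\mathcal V$ occurs only in the analysis. The Learner does not know it.

## 3. Labels of Arbitrarily Small Entropy

In this section we prove the main result. We first describe how the Learner compresses a part of a run, and then how it identifies the last state.

### 3.1. Theoretical Aspects

**Theorem 3** *Fix $k$, $\varepsilon$ and $\eta>0$. There is a constant $C=C(k,\varepsilon,\eta)$ such that, for every $n\ge2$, some label law $\mu$ has the following properties.*

1. *The entropy of $\mu$ is at most $\eta$, and a label is blank with probability at least $1-\eta$.*
2. *A Learner learns with law $\mu$ and accuracy $\varepsilon$ from at most $n^C$ examples, in time polynomial in $n$ and in the length of the longest example.*

**Marks and pieces.** Fix an integer $m\ge\log n$. The track of *level* $j$ has parameters $(2^{-j},40j)$. A state whose track is nonempty is *$j$-marked*, and the contents of the track are its *$j$-tag*. Algorithm 1 uses these tags to cut an interval into *pieces*, erasing what appear to be loops. It needs only the trace.

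> **Algorithm 1:** Splitting $[t_{\rm in},t_{\rm out}]$ at level $j$
>
> 1. Set $t\leftarrow t_{\rm in}$.
> 2. While a $j$-marked state occurs at some time in $(t,t_{\rm out}]$:
>    - let $t'$ be the first such time, and output $[t,t']$;
>    - set $t$ to the last time in $[t',t_{\rm out}]$ showing the same $j$-tag as $t'$.
> 3. Output $[t,t_{\rm out}]$.

Every piece except the first starts at the last visit, within the interval, to a marked state. These marked states are distinct. Both facts hold even if different states have equal tags.

Let $g=4^h$, where $3\le h\le m$. Given an interval $I$, we split it at level $m$, split its pieces at level $m-1$, and continue down to level $h$. This produces an ordered tree of intervals, whose leaves are the pieces of level $h$.

The *$g$-type* of a word records, for each partial transition function on $\{1,\dots,g\}$, the state reached from state $1$, or the fact that the run is undefined. The *sketch of order $g$* of $I$ is the sequence of the $g$-types of the words of its leaves.

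A node of the tree is *faulty* in either of two cases:

- it is split at level $j$ and contains two different states with the same $j$-tag;
- it is a leaf of volume greater than $g$.

The *defect* of $I$ is the sum of the volumes of the faulty nodes. The Learner can compute the sketch, but not the defect.

**Lemma 4** *Let $g$ be sufficiently large in terms of $k$. A $g$-type can be written in $2^{g^2}$ bits. For every fixed interval $I$ of a fixed run, the expected number of leaves is at most $2\operatorname{vol}(I)$, and the expected defect is at most $g^{-18}\operatorname{vol}(I)$.*

**Proof** There are $(g+1)^{kg}$ partial transition functions, which gives the first claim.

Consider one split of a fixed interval of volume $v$, with marking probability $p$. Suppose that a piece starts at time $t$, and that $r$ states other than $q_t$ occur in the rest of the interval. The piece ends no later than the first visit to a marked one among them. Its volume is therefore at most $1+\min(G,r)$, where $G$ is geometric with mean $1/p$ and independent of the mark of $q_t$. We have

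$$\mathbb E\min(G,r)=\frac{1-(1-p)^r}{p}.$$

For the first piece, $r=v-1$. At the last visits to the $v$ states, $r$ takes each of the values $0,\dots,v-1$ exactly once. Such a visit can start a further piece only if its state is marked. The expected total volume of the pieces is thus at most

$$1+\frac{1-(1-p)^{v-1}}p+\sum_{r=0}^{v-1}\bigl(p+1-(1-p)^r\bigr)=v+pv+1-(1-p)^{v-1}\le(1+2p)v.\tag{2}$$

For a fixed integer $d\ge1$ we have $\mathbb E(1+G)^d\le2^dd!/p^d$. The same description of the pieces gives

$$\mathbb E\sum_{\text{pieces }P}\operatorname{vol}(P)^{d+1}\le v\,\mathbb E(1+G)^d+vp\,\mathbb E(1+G)^{d+1}=O(v/p^d).\tag{3}$$

Let $\mathcal I_j$ be the collection of pieces of level $j$, and put $\mathcal I_{m+1}=\{I\}$. The track of level $j$ is independent of $\mathcal I_{j+1}$. Since $\prod_{j\ge3}(1+2^{1-j})<2$, inequality (2) shows that each $\mathcal I_j$ has expected total volume at most $2\operatorname{vol}(I)$. This bounds the expected number of leaves. Together with (3), it also gives

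$$\mathbb E\sum_{P\in\mathcal I_j}\operatorname{vol}(P)^{d+1}=O\bigl(2^{jd}\operatorname{vol}(I)\bigr).\tag{4}$$

For $j=m+1$, this bound holds because $\operatorname{vol}(I)\le2^m$.

Given $\mathcal I_{j+1}$, a node $P$ split at level $j$ is faulty with probability at most $\operatorname{vol}(P)^2\,2^{-2j}2^{-40j}$. By (4) with $d=2$, these nodes contribute $O(2^{-40j}\operatorname{vol}(I))$ to the expected defect. A faulty leaf satisfies $\operatorname{vol}(P)\le\operatorname{vol}(P)^{41}/g^{40}$. By (4) with $d=40$, the leaves contribute $O(2^{-40h}\operatorname{vol}(I))$. The total over all levels is $O(g^{-20}\operatorname{vol}(I))$, with an absolute constant. ■

The next lemma shows that a sketch of small defect leaves few possibilities for the last state.

**Lemma 5** *Let $g$ be sufficiently large in terms of $k$. Fix the marks and tags, a state $x$, and a sequence $\sigma$ of at most $B$ types. Consider all intervals, in all runs, that start in $x$ and have sketch $\sigma$ and defect at most $g^{-18}B$. They end in at most $2^{B/g^{17}}$ different states.*

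**Proof** Suppose that a word read from a state $y$ visits at most $g$ states. These states induce a partial automaton, so every word of the same $g$-type leads from $y$ to the same state. Hence the first state and the type of a nonfaulty leaf determine its last state.

The children of a nonfaulty internal node form a chain: each starts in the state where the previous one ends, and together they lead from the first state of the node to its last. Consequently, the maximal faulty nodes and the leaves outside them form a chain from $x$ to the last state of the interval.

Put $\theta=g^{-18}$. There are at most $\theta B$ maximal faulty nodes, and they cover disjoint blocks of consecutive leaves. We record the set of first indices and the set of last indices of these blocks. Each set has at most $(e/\theta)^{\theta B}$ possible values.

For each such node we also record a shortest word leading from its first state to its last, followed by a separator. This takes at most as many symbols as the volume of the node, so there are at most $(k+2)^{\theta B}$ possible strings. Together with $x$ and $\sigma$, these records determine the last state. Finally, $\theta\bigl(2\log(e/\theta)+\log(k+2)\bigr)\le g^{-17}$ for large $g$. ■

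**Proof of Theorem 3** The Learner follows a sequence of named states that lie closer and closer to the end of the run. Each sketch narrows the next state to a short list, and the name selects one member of the list.

*Parameters.* Let $a$ be a large integer depending only on $k$, $\varepsilon$ and $\eta$. For $i\ge0$, put $\kappa_i=(a+i)^2$, and let $g_i$ be the largest power of four with $2g_i^2\le a+i$. Thus $g_i>\sqrt{(a+i)/32}$. We take $a$ large enough that Lemmas 4 and 5 apply to every $g_i$, and that

$$g_i^{17}\ge8\kappa_i^3\quad\text{for all }i,\qquad\qquad 3\sum_{i\ge0}\frac1{\kappa_i}\le\alpha.\tag{5}$$

Set

$$m=\lceil\log n\rceil+\kappa_0,\qquad s_i=\frac{2\kappa_0m}{2^i},\qquad b_i=\lceil s_i/\kappa_i\rceil,\qquad B_i=4\kappa_is_i.$$

Let $f$ be the least index with $s_f<\kappa_f^2$. Then $1\le f\le\log(2m^2)$, and in particular $\log_4g_f\le m$.

*The labels.* A label contains the tracks of all levels $j$ with $\log_4g_0\le j\le m$. For each $0\le i<f$, it contains a further track with parameters $(1/s_i,b_i)$. A state on which this track is nonempty is an *$i$-beacon*, and the contents are its *$i$-name*.

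For $i<f$ we have $s_i\ge\kappa_i^2$. By (1), for large $a$ the entropy is at most

$$\sum_{j\ge\log_4g_0}2^{-j}(41j+2)+\sum_{i\ge0}\frac2{\kappa_i}.$$

The same expression bounds the probability of a nonblank label. It does not depend on $n$ and tends to zero as $a$ grows. We take $a$ large enough to make it at most $\eta$.

*The features.* Given a word and its trace, put $t_{-1}=0$. For $0\le i<f$, let $t_i$ be the last time in $[t_{i-1},T]$ at which the run is in an $i$-beacon, and let $\nu_i$ be its $i$-name. If there is no such time, put $t_i=t_{i-1}$ and $\nu_i=\bot$. Put $t_f=T$.

For $1\le i\le f$, let $\sigma_i$ be the sketch of order $g_i$ of $I_i=[t_{i-1},t_i]$. The *description* of the word is

$$(\nu_0,\sigma_1,\nu_1,\dots,\sigma_{f-1},\nu_{f-1},\sigma_f).$$

The features are the descriptions in which each $\sigma_i$ has at most $B_i$ types. A word activates only its own description, and only if that description is a feature. The number of bits in a feature is

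$$O\Bigl(\sum_{i<f}b_i+\sum_{i\le f}B_i2^{g_i^2}\Bigr)=O\Bigl(s_0\sum_{i\ge0}\kappa_i2^{-i}2^{(a+i)/2}\Bigr)=O(\log n).$$

Hence $|\mathcal F|=n^{O(1)}$, with an exponent depending on $a$. A description is computable in time polynomial in $T$ and $\log n$.

*Regular words.* Call a word *regular* if, for every $1\le i\le f$, the sketch $\sigma_i$ has at most $B_i$ types and $I_i$ has defect at most $g_i^{-18}B_i$. Let $\mathcal V$ consist of the descriptions of all regular words, each paired with the output of that word.

Fix a word $w$. The volume of $[t_{i-1},T]$ is at most the position of the first $(i-1)$-beacon in the recency list, or the length of the list if there is none. Thus $\mathbb E\operatorname{vol}(I_i)\le s_{i-1}=2s_i$. The intervals $I_i$ depend only on the beacons, so they are independent of the marks and tags. By Lemma 4 and Markov's inequality, $w$ is irregular with probability at most $\sum_{i=1}^f2/\kappa_i$.

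*Identifying the last state.* Fix all marks, tags and positions of beacons, and suppose that $w$ is regular. The times $t_i$ and the sketches are now fixed, while the names are still independent and uniform.

Let $Y_i$ be the set of last states given by Lemma 5 for $q_{t_{i-1}}$, $\sigma_i$ and $B_i$. It contains $q_{t_i}$, and by (5),

$$|Y_i|\le2^{s_i/(2\kappa_i^2)}.$$

In particular, $|Y_i|\le2^{b_i/2}$ for $1\le i<f$, and $Y_f=\{q_T\}$. Put $Y_0=Q$. Since $b_0=2m$, we also have $|Y_0|\le2^{b_0/2}$.

For $i<f$, say that a *clash* occurs at $i$ if $\nu_i\ne\bot$ and a state of $Y_i$ other than $q_{t_i}$ has $i$-name $\nu_i$. Since $b_i\ge\kappa_i$, its probability is at most $2^{-b_i/2}\le1/\kappa_i$.

Assume that there is no clash. Let $w'$ be any regular word with the same description as $w$, and denote its states and times with primes. We claim that $q'_{t'_i}=q_{t_i}$ for every $i$. This holds for $i=-1$. If it holds for $i-1$, then $q'_{t'_i}\in Y_i$, because $w'$ is regular. There are three cases.

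- If $i<f$ and $\nu_i=\bot$, neither time has advanced.
- If $i<f$ and $\nu_i\ne\bot$, the name identifies the state within $Y_i$.
- If $i=f$, the set $Y_f$ has one element.

This proves the claim. The two words end in the same state, so no rule of $\mathcal V$ is active and wrong on $w$.

By (5), the probability that $w$ is irregular or has a clash is at most $\alpha$. A regular word activates a rule of $\mathcal V$, and no word can activate more than one wrong rule. Lemma 2, with $N=2|\mathcal F|$, completes the proof. ■

### 3.2. Remarks

The number of examples does not depend on the lengths of the words. No minimality, connectivity or mixing assumption was used.

The distribution may depend on the target in any way. For instance, $M$ may be the finite control of a machine with a stack or a tape, and $w$ the sequence of symbols that the control reads during a computation. Labels that do not affect the computation do not affect this distribution. The proof does not cover a source that chooses its words after seeing the labels.

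## 4. Labels of Constant Entropy

The exponent in Theorem 3 is very large, and it grows as $\varepsilon$ decreases. In this section we remove both drawbacks by allowing a larger entropy, still independent of $n$ and $\varepsilon$.

### 4.1. Theoretical Approach

**Theorem 6** *Fix $k$ and $0<\beta\le1$. For every $n$ and $\varepsilon$ there is a label law of entropy $O((\log k)/\beta)$ with which a Learner achieves accuracy $\varepsilon$ from*

$$n^{1+\beta}\,2^{O(\log^3(1/\varepsilon))}$$

*examples. The constant in this last bound depends only on $k$ and $\beta$. The running time is a polynomial of fixed degree in this bound and in the length of the longest example.*

**Proof** Call a set of states *rooted at $x$* if it contains $x$ and all its states are reachable from $x$ inside the set. The states of an interval form a set rooted at its first state. A rooted set of size $i$ is determined by its root and a spanning $k$-ary tree, and there are at most $\binom{ki}{i-1}\le(ek)^i$ such trees. Hence at most $2^{\gamma v}$ sets of size at most $v$ are rooted at a given state, where $\gamma=\log(4k)$.

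*The labels.* Put $m=\lceil\log n\rceil$ and $c=\lceil20\gamma/\beta\rceil$. Let $u$ and $s$ be the least positive integers with

$$10e^{-u/4}\le\alpha,\qquad 2^s\ge3(u+m)^2s/\alpha.$$

Put $r=u+\lceil4m/(cs)\rceil$. Then $r\le u+m$ and $2rs+1\le2^s$.

Each state is a *beacon* with probability $1/s$. A beacon carries a *tag* of $s$ bits and a *name* of $cs$ bits. The entropy is at most $c+2$.

*The features.* For $j\le r$, let $t_j$ be the latest time showing a tag different from those at $t_1,\dots,t_{j-1}$. Let $\rho\le r$ be the number of times found in this way, and put $t_j=0$ for $\rho<j\le r$. Write $x_j=q_{t_j}$. The states $x_1,\dots,x_\rho$ are distinct.

A *diagram* is a partial automaton with at most $2us$ states, all reachable from its initial state, together with designated states $z_0,\dots,z_u$. We identify isomorphic diagrams. There are $2^{O(us\log(us))}$ of them.

A feature consists of a diagram and a list of at most $r$ names. It is active when both of the following hold.

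- The list consists of the names of $x_1,\dots,x_\rho$.
- The word of $[t_u,T]$ can be read in the diagram from its initial state. It uses every transition, is in $z_j$ at time $t_j$ for $1\le j\le u$, and ends in $z_0$.

Call a word *regular* if $\operatorname{vol}([t_j,T])\le2js$ for all $u\le j\le r$. Each regular word contributes one rule to $\mathcal V$. This rule consists of its names, the diagram formed by its actual run on $[t_u,T]$, and its output.

The states $x_1,\dots,x_\rho$ of a regular word lie in a set of size at most $2rs$ rooted at $x_r$. They can therefore be chosen in at most $n2^{(2\gamma+1)rs}$ ways. Since $rs\le(u+1)s+4m/c$, we may take

$$N=n^{1+\beta/2}\,2^{O(us\log(us))}.$$

*Most words are regular.* Fix $w$. Among the first $r$ beacons of its recency list, two have equal tags with probability at most $r^22^{-s}\le\alpha/2$. By the Chernoff bound, $2js$ given states include fewer than $j$ beacons with probability at most $e^{-j/4}$. We apply this to the first $2js$ states of the list, whenever there are that many. The sum over $j\ge u$ is at most $\alpha/2$. Outside these events $w$ is regular, and so it activates a rule of $\mathcal V$.

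*Wrong rules are rare.* Fix the beacons and their tags, leaving the names random. We do not assume that $w$ is regular. Suppose that the rule of a regular word $w'$ is active and wrong on $w$. The two words have the same value of $\rho$.

The diagram is a copy of a part of $M$, with its initial state corresponding to $x'_u$. Reading the word of $[t_u,T]$ from $x'_u$ in $M$ therefore passes through $x'_j$ at time $t_j$, for $j\le u$, and ends in the last state of $w'$. This reading uses the whole diagram, so $x'_u$ determines the rule. Since the rule is wrong, the reading never meets the true run at the same time. Hence $\rho\ge u$, and $x'_j\ne x_j$ for all $j\le u$.

Let $J\le\rho$ be largest such that $x'_j\ne x_j$ for all $j\le J$. If $J<r$, then $x'_{J+1}=x_{J+1}$; when $J=\rho$, both states are $q_0$. Thus $x'_1,\dots,x'_J$ lie in a set of size at most $2(J+1)s$ rooted at $x_{J+1}$. The number of possible sequences is at most

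$$2^{4\gamma Js}(2rs)^J\le2^{(4\gamma+1)Js}\le2^{csJ/4}.$$

If $J=r$, the same bound holds with an extra factor $n$ for the root.

For a fixed sequence, consider the $J$ edges $\{x_j,x'_j\}$. They form a multigraph without loops and of maximum degree two, so at least $J/2$ of them form a forest. The names agree along all the edges with probability at most $2^{-csJ/2}$. The expected number of active wrong rules is therefore at most

$$\sum_{J\ge u}2^{-csJ/4}+n2^{-csr/4}\le3\cdot2^{-u}\le\alpha.$$

Lemma 2 now applies, with $\log|\mathcal F|=O(m+us\log(us))$. The active features are listed by trying all diagrams. Finally, $u=O(\log(1/\varepsilon))$ and $s=O(\log m+\log(1/\varepsilon))$, so

$$us\log(us)=O\bigl(\log^3m+\log^3(1/\varepsilon)\bigr).$$

The factor $2^{O(\log^3m)}$ is absorbed by $n^{\beta/2}$. ■

### 4.2. Comparative Results

Table 1 compares the amount of help used for passive learning, for a fixed alphabet and a fixed accuracy. The transitions are arbitrary in every row.

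Table 1: Help per state and learnability from examples

| Source | Entropy per state | Words | Result |
|---|---|---|---|
| Kearns and Valiant (1994) | $0$ | arbitrary | cryptographically hard |
| Injective labeling | $\log n$ | arbitrary | polynomial time |
| Freund et al. (1997) | $1$ | random walks | polynomial time |
| Theorem 3 | any fixed $\eta>0$ | independent of the labels | polynomial time |
| Theorem 6 | $O((\log k)/\beta)$ | independent of the labels | polynomial time, $O(n^{1+\beta})$ examples |

### 4.3. Remarks

Neither theorem is polynomial in $1/\varepsilon$. A simple reduction shows what such an improvement would imply.

**Proposition 7** *Suppose that a Learner achieves accuracy $\varepsilon$ with a law in which a known label has probability $p$. Let $v\le n$ and $p^v\ge4\varepsilon$. Then acceptors with $v$ states can be learned without labels, with the same resources, with error $\varepsilon$ and success probability $3/4$.*

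**Proof** Supply the constant trace with every example. This simulates the Learner conditioned on an event of probability at least $4\varepsilon$, so it fails with probability at most $1/4$. ■

A law of entropy $H$ has a label of probability at least $2^{-H}$. Bounded entropy and time polynomial in $n/\varepsilon$ would therefore give a Learner for unlabeled acceptors with $v$ states running in time $2^{O(v)}$, up to a polynomial in the word length. Exhaustive search takes time $2^{\Theta(v\log v)}$, and we know of no algorithm achieving the smaller bound.

The same consequence would follow, for a fixed $\varepsilon<1/4$, from a polynomial-time Learner that needs labels on only a fraction $O(1/\log n)$ of the states. This explains why Theorem 3 uses short marks in addition to rare full names.

## 5. Concluding Remarks

For a fixed alphabet and a fixed accuracy, the cryptographic barrier to learning automata from examples disappears when the states carry random labels of arbitrarily small positive entropy. The Teacher needs only a bound on the number of states, and the words must be independent of the labels.

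We leave three questions open. Can the exponent in Theorem 3 be made independent of the accuracy, as it is in Theorem 6? Can the entropy tend to zero with $n$ while the time stays polynomial? Can bounded entropy be replaced by a bounded label alphabet, ideally by one fair bit per state?
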